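\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\dCor}{dCor}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title[A square-root law for distance covariance]{A square-root law for the distance covariance of sums of independent bounded pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
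The squared distance covariance of a sum of independent pairs of bounded random vectors is shown to be at most an absolute constant times the sum of the distance covariances of the pairs, each weighted by the geometric mean of its two support diameters. For real summands the best constant is $1/2$. This inequality is used to determine how far the subadditivity of \c{C}amk{\i}ran's diameter-normalized distance covariance $J$ can be improved. If $n$ independent bounded pairs in $\R^N\times\R^M$ each satisfy $J\leq\varepsilon$, where $0<\varepsilon\leq1$, then the supremum of $J$ for their sum equals
\[
    \varepsilon\,\bigl(\min\{n,N,1/\varepsilon\}\,\min\{n,M,1/\varepsilon\}\bigr)^{1/4}
\]
up to absolute constant factors. The lower bound comes from explicit Bernoulli summands. In particular, when the number of summands and the dimensions are unrestricted, the supremum has order $\sqrt{\varepsilon}$. Two further bounds on $J$ for such sums are obtained with optimal constants.
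\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A basic question about a measure of dependence is how much of it can be accumulated by combining independent pairs that are each only weakly dependent. For maximal correlation there is no accumulation at all: by a theorem of Witsenhausen \cite{Witsenhausen1975}, its value for a concatenation of independent pairs is the largest of its values for the individual pairs, and so its value for their sum is no greater.

We study this question for the \emph{distance covariance} of Sz\'ekely, Rizzo, and Bakirov \cite{Szekely2007}. For integrable random vectors $X$ in $\R^N$ and $Y$ in $\R^M$, this is the number $\dCov(X,Y)\geq0$ given by
\begin{equation}
\label{eq:definition}
    \dCov^2(X,Y)=\iint\frac{|f_{X,Y}(s,t)-f_X(s)f_Y(t)|^2}{c_Nc_M|s|^{N+1}|t|^{M+1}}\,ds\,dt,
\end{equation}
where $f$ denotes a characteristic function and $c_N=\pi^{(N+1)/2}/\Gamma((N+1)/2)$. \c{C}amk{\i}ran \cite[Theorem~1.1]{Camkiran2023} proved the sharp bound
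\begin{equation}
\label{ineq:one-pair}
    \dCov(X,Y)\leq\frac12\sqrt{\diam(\supp X)\diam(\supp Y)}
\end{equation}
for bounded random vectors and introduced the normalized measure
\[
    J(X,Y)=\frac{2\dCov(X,Y)}{\sqrt{\diam(\supp X)\diam(\supp Y)}}\in[0,1],
\]
which is taken to be zero when the denominator vanishes.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent bounded pairs in $\R^N\times\R^M$, not necessarily identically distributed, and set
\[
    S=\sum_{j=1}^nX_j,\quad T=\sum_{j=1}^nY_j,\quad
    \cA_j=\diam(\supp X_j),\quad \cB_j=\diam(\supp Y_j).
\]
Sz\'ekely and Rizzo \cite[Theorem~3(iii)]{Szekely2009} showed that
\begin{equation}
\label{ineq:subadditivity}
    \dCov(S,T)\leq\sum_{j=1}^n\dCov(X_j,Y_j),
\end{equation}
from which \c{C}amk{\i}ran \cite[Proposition~3.1(vi)]{Camkiran2023} deduced that
\begin{equation}
\label{ineq:J-subadditivity}
    J(S,T)\leq\sum_{j=1}^nJ(X_j,Y_j).
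\end{equation}

These inequalities are weak for long sums. Suppose that $\cA_j=\cB_j=1$ and $\dCov(X_j,Y_j)=\delta$ for all $j$. Then \eqref{ineq:subadditivity} gives $\dCov(S,T)\leq n\delta$. The inequality $\dCov^2(X,X)\leq\E|X-\E X|^2$ of Edelmann, Richards, and Vogel \cite{Edelmann2020}, combined with $\dCov^2(S,T)\leq\dCov(S,S)\dCov(T,T)$, gives $\dCov(S,T)\leq\sqrt{n/2}$, which grows more slowly but takes no account of $\delta$. Our first theorem gives a bound of order $\sqrt{n\delta}$, uniformly in the dimensions.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that all independent bounded pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ satisfy
\[
    \dCov^2(S,T)\leq C\sum_{j=1}^n\sqrt{\cA_j\cB_j}\,\dCov(X_j,Y_j).
\]
One may take $C=13000$. If each of the $2n$ vectors $X_j,Y_j$ is supported on some line, and in particular if $N=M=1$, then the best constant is $1/2$.
\end{theorem}

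For $n=1$ and $C=1/2$ this inequality is \eqref{ineq:one-pair}. For summands of diameter at most one, Corollary~\ref{cor:unit-diameters} shows that the smaller of the bounds in \eqref{ineq:subadditivity} and Theorem~\ref{thm:main} is optimal up to a constant factor, whatever the individual distance covariances may be.

Our second theorem determines, up to absolute constants, the best possible replacement for \eqref{ineq:J-subadditivity} under a common bound on its terms.

\begin{theorem}
\label{thm:normalized}
Let $n,N,M$ be positive integers and let $0<\varepsilon\leq1$. Denote by $\Phi(n,N,M,\varepsilon)$ the supremum of $J(S,T)$ over all $n$ independent bounded pairs in $\R^N\times\R^M$ with $J(X_j,Y_j)\leq\varepsilon$ for every $j$. Set
\[
    N_*=\min\{n,N,1/\varepsilon\},\qquad M_*=\min\{n,M,1/\varepsilon\}.
\]
Then
\[
    \frac{1}{32}\,\varepsilon\,(N_*M_*)^{1/4}\leq\Phi(n,N,M,\varepsilon)\leq200\,\varepsilon\,(N_*M_*)^{1/4}.
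\]
\end{theorem}

Thus dependence as measured by $J$ does accumulate, but only up to a point. For arbitrarily many summands the supremum has order $\varepsilon$ when both vectors are scalar, $\varepsilon^{3/4}$ when one is scalar and the other has unrestricted dimension, and $\varepsilon^{1/2}$ when both dimensions are unrestricted. In comparison, \eqref{ineq:J-subadditivity} says nothing once $n\geq1/\varepsilon$.

Theorems~\ref{thm:main} and~\ref{thm:normalized} are proved in Sections~\ref{sec:proof-main} and~\ref{sec:proof-normalized}. In Section~\ref{sec:sharp-constants} we show that the sum in \eqref{ineq:J-subadditivity} can be replaced by the Euclidean norm and in general by no smaller norm, and we find the best constant in a bound by $\max_jJ(X_j,Y_j)$ for each pair of dimensions. We also give an example showing that distance correlation obeys no square-root law.

The symbols $S,T,\cA_j,\cB_j$ keep their meanings throughout, and we abbreviate
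\[
    \cA=\diam(\supp S),\qquad\cB=\diam(\supp T),\qquad J_j=J(X_j,Y_j).
\]
Primes on random vectors indicate independent copies, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$-norm for Lebesgue measure. Standard basis vectors are written $e_1,e_2,\dots$ in every dimension.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

We use two known representations of distance covariance. For bounded real $X$ and $Y$ set
\begin{align*}
    H(u,v)&=\Pr(X\leq u,Y\leq v)-\Pr(X\leq u)\Pr(Y\leq v),\\
    K(u,t)&=\E\bigl[(\mathbf{1}\{X\leq u\}-\Pr(X\leq u))(e^{itY}-f_Y(t))\bigr],\\
    D(s,t)&=f_{X,Y}(s,t)-f_X(s)f_Y(t).
\end{align*}
Since $e^{isX}-f_X(s)=-is\int e^{isu}(\mathbf{1}\{X\leq u\}-\Pr(X\leq u))\,du$, and likewise for $Y$, we have the following forms of Hoeffding's covariance identity \cite{Hoeffding1940}:
\begin{equation}
\label{eq:hoeffding}
    K(u,t)=-it\int e^{itv}H(u,v)\,dv,\qquad D(s,t)=-is\int e^{isu}K(u,t)\,du.
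\end{equation}
Plancherel's theorem then gives the first representation,
\begin{equation}
\label{eq:plancherel}
    \dCov^2(X,Y)=\frac{1}{\pi^2}\iint\frac{|D(s,t)|^2}{s^2t^2}\,ds\,dt=4\|H\|_2^2.
\end{equation}
For instance, a Bernoulli variable $\xi$ with parameter $p$ has $\dCov(\xi,\xi)=2p(1-p)$.

For bounded random vectors of any dimensions, Remark~3 of \cite{Szekely2007} states that
\begin{multline*}
    \dCov^2(X,Y)=\E[|X-X'||Y-Y'|]+\E|X-X'|\,\E|Y-Y'|\\
    -2\E[|X-X'||Y-Y''|].
\end{multline*}
Let $g$ and $h$ be independent centered Gaussian vectors in $\R^N$ and $\R^M$ with covariance $\pi/2$ times the identity, so that $\E|\langle g,x\rangle|=|x|$ and $\E|\langle h,y\rangle|=|y|$. The last identity yields
\begin{equation}
\label{eq:projection}
    \dCov^2(X,Y)=\E_{g,h}\dCov^2(\langle g,X\rangle,\langle h,Y\rangle),
\end{equation}
where the distance covariance on the right is computed with $g$ and $h$ fixed. This is the projection formula of Huang and Huo \cite[Lemma~4.2]{Huang2017} with Gaussian directions.

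We begin with the case in which the constant is $1/2$.

\begin{lemma}
\label{lem:lines}
If each $X_j$ and each $Y_j$ is supported on some line then
\[
    \dCov^2(S,T)\leq\frac12\sum_{j=1}^n\sqrt{\cA_j\cB_j}\,\dCov(X_j,Y_j).
\]
\end{lemma}

\begin{proof}
Suppose first that $N=M=1$, and let $H$ and $H_j$ be the functions associated with $(S,T)$ and $(X_j,Y_j)$. As in Lindeberg's method, replace the pairs one at a time by pairs with the same marginals and independent components. The $j$th replacement subtracts $H_j*\nu_j$ from the distribution function of the sum, where $\nu_j$ is the law of the sum of the other pairs at that stage. Hence $H=\sum_jH_j*\nu_j$. Since $H_j$ vanishes outside a rectangle of area $\cA_j\cB_j$,
\[
    \|H\|_1\leq\sum_j\|H_j\|_1\leq\sum_j\sqrt{\cA_j\cB_j}\,\|H_j\|_2.
\]
As a covariance of indicators, $H$ satisfies $|H|\leq1/4$. Therefore $4\|H\|_2^2\leq\|H\|_1$, and the claim follows from \eqref{eq:plancherel}.

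In general, let $a_j$ and $b_j$ be the vectors joining the extreme points of $\supp X_j$ and of $\supp Y_j$. The supports of $\langle g,X_j\rangle$ and $\langle h,Y_j\rangle$ have diameters $|\langle g,a_j\rangle|$ and $|\langle h,b_j\rangle|$, whose product has expectation $\cA_j\cB_j$. By the real case, \eqref{eq:projection}, and the Cauchy--Schwarz inequality,
\begin{align*}
    \dCov^2(S,T)&\leq\frac12\sum_j\E_{g,h}\Bigl[\sqrt{|\langle g,a_j\rangle\langle h,b_j\rangle|}\,\dCov(\langle g,X_j\rangle,\langle h,Y_j\rangle)\Bigr]\\
    &\leq\frac12\sum_j\sqrt{\cA_j\cB_j}\,\dCov(X_j,Y_j).\qedhere
\end{align*}
\end{proof}

For general supports this argument loses a power of the dimension, because the projection by $g$ of a unit ball has expected diameter of order $\sqrt N$. We therefore replace the diameter by a ratio of moments that behaves better under projection. Define
\[
    \ell(X)=\left(\frac{\E|X-X'|^6}{\E|X-X'|^2}\right)^{1/4}\leq\diam(\supp X),
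\]
with $\ell(X)=0$ when $X$ is constant.

\begin{lemma}
\label{lem:projected-length}
Every bounded random vector $X$ satisfies $\E_g\,\ell(\langle g,X\rangle)\leq5\ell(X)$.
\end{lemma}

\begin{proof}
Assume that $X$ is not constant. Write $g=\sqrt{\pi/2}\,G$ with $G$ standard Gaussian, and set
\[
    m_r=\E|X-X'|^r,\qquad m_r(G)=\E\bigl[|\langle G,X-X'\rangle|^r\bigm|G\bigr].
\]
Then $\E[m_6(G)]=15m_6$. In an orthonormal eigenbasis of the covariance matrix of $X$ we have $m_2(G)=m_2\sum_kw_kG_k^2$, where $w_k\geq0$ and $\sum_kw_k=1$. By the convexity of $x\mapsto x^{-1/3}$,
\[
    \E[m_2(G)^{-1/3}]\leq m_2^{-1/3}\,\E|G_1|^{-2/3}
    =m_2^{-1/3}\frac{\Gamma(1/6)}{2^{1/3}\sqrt\pi}\leq\frac52m_2^{-1/3}.
\]
H\"older's inequality gives
\[
    \E\bigl[m_6(G)^{1/4}m_2(G)^{-1/4}\bigr]\leq(15m_6)^{1/4}\Bigl(\frac52m_2^{-1/3}\Bigr)^{3/4}=15^{1/4}\Bigl(\frac52\Bigr)^{3/4}\ell(X),
\]
and $\sqrt{\pi/2}\cdot15^{1/4}(5/2)^{3/4}<5$.
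\end{proof}

It remains to prove a version of Lemma~\ref{lem:lines} for real summands with $\ell$ in place of the diameter. For a bounded real random variable $X$ let $\sigma_X$ be its standard deviation and set
\[
    q_X(u)=\Pr(X\leq u)\Pr(X>u),\qquad\alpha_X(s)=1-|f_X(s)|^2.
\]
These are the variances of $\mathbf{1}\{X\leq u\}$ and $e^{isX}$, so
\begin{equation}
\label{ineq:pointwise}
\begin{gathered}
    |H(u,v)|^2\leq q_X(u)q_Y(v),\qquad|K(u,t)|^2\leq q_X(u)\alpha_Y(t),\\
    |D(s,t)|^2\leq\alpha_X(s)\alpha_Y(t).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:marginal}
Let $X$ be real, bounded, and nonconstant.
\begin{enumerate}[label=(\roman*)]
    \item If $|s|\leq1/\ell(X)$ then $\alpha_X(s)\geq\sigma_X^2s^2/2$.
    \item $\bigl(\int q_X(u)^{1/3}\,du\bigr)^{3/2}\leq5\sigma_X\sqrt{\ell(X)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_X$ and $\ell=\ell(X)$. The second and sixth moments of $X-X'$ are $2\sigma^2$ and $2\sigma^2\ell^4$, so its fourth moment is at most $2\sigma^2\ell^2$. Hence
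\[
    \alpha_X(s)=\E[1-\cos(s(X-X'))]\geq\sigma^2s^2\Bigl(1-\frac{\ell^2s^2}{12}\Bigr),
\]
which proves (i).

For (ii) assume that $\E X=0$, so that $\E X^6\leq2\sigma^2\ell^4$ by Jensen's inequality. Bounding $q_X(u)$ by $\Pr(X>u)$ for $u>0$ and by $\Pr(X\leq u)$ for $u<0$ gives $\int r|u|^{r-1}q_X(u)\,du\leq\E|X|^r$ for $r\geq1$. With $w(u)=|u|+|u|^5/\ell^4$ we therefore have $\int wq_X\leq\frac56\sigma^2$, while
\[
    \int w^{-1/2}\leq2\int_0^\ell u^{-1/2}\,du+2\ell^2\int_\ell^\infty u^{-5/2}\,du=\frac{16}{3}\sqrt\ell.
\]
By H\"older's inequality,
\[
    \Bigl(\int q_X^{1/3}\Bigr)^{3/2}\leq\Bigl(\int wq_X\Bigr)^{1/2}\int w^{-1/2}\leq5\sigma\sqrt\ell.\qedhere
\]
\end{proof}

H\"older's inequality also gives $\|F\|_1^2\leq\|F\|_2(\int|F|^{2/3})^{3/2}$ for any measurable function $F$. Applying this to $H$ and $K(\cdot,t)$ and using \eqref{ineq:pointwise} and Lemma~\ref{lem:marginal}(ii), we get
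\begin{align}
    \|H\|_1^2&\leq25\,\sigma_X\sigma_Y\sqrt{\ell(X)\ell(Y)}\,\|H\|_2,\label{ineq:H-interpolation}\\
    \|K(\cdot,t)\|_1^2&\leq5\,\sigma_X\sqrt{\ell(X)\alpha_Y(t)}\,\|K(\cdot,t)\|_2.\label{ineq:K-interpolation}
\end{align}

The summands will be separated by a weighted Cauchy--Schwarz inequality at each frequency. For nonconstant $X$ and a parameter $\rho>0$ define
\[
    \omega_{X,\rho}(s)=
    \begin{cases}
        \sigma_X\sqrt{|s|/\rho+\rho|s|^3} & |s|\leq1/\ell(X)\\[0.5ex]
        \sqrt{\alpha_X(s)} & |s|>1/\ell(X).
    \end{cases}
\]
This weight is positive outside a countable set. The next estimate is uniform in $\rho$, which will let us adapt $\rho$ to the other summands.

\begin{lemma}
\label{lem:weighted}
If $X$ and $Y$ are real, bounded, and nonconstant, then for all $\rho,\tau>0$
\[
    \iint\frac{|D(s,t)|^2}{\omega_{X,\rho}(s)\,\omega_{Y,\tau}(t)}\,\frac{ds\,dt}{s^2t^2}\leq1000\sqrt{\ell(X)\ell(Y)}\,\dCov(X,Y).
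\]
\end{lemma}

\begin{proof}
Write $\ell=\ell(X)$, $\lambda=\ell(Y)$, and $m=\sqrt{\ell\lambda}\,\|H\|_2$. The substitution $z=\rho|s|$ shows that
\begin{equation}
\label{ineq:low-frequency}
    \int_{|s|\leq1/\ell}\frac{\sigma_X}{\omega_{X,\rho}(s)}\,ds\leq2\int_0^\infty\frac{dz}{\sqrt{z+z^3}}\leq8,
\end{equation}
and the same holds for $Y$. We divide the plane into four regions.

On $\{|s|\leq1/\ell,\ |t|\leq1/\lambda\}$ we use $|D(s,t)|\leq|st|\,\|H\|_1$, which follows from \eqref{eq:hoeffding}. By \eqref{ineq:H-interpolation} and \eqref{ineq:low-frequency}, this region contributes at most $25\cdot8^2m=1600m$.

On $\{|s|\leq1/\ell,\ |t|>1/\lambda\}$ we use $|D(s,t)|\leq|s|\,\|K(\cdot,t)\|_1$. By \eqref{ineq:K-interpolation} and \eqref{ineq:low-frequency}, the contribution is at most
\[
    40\sqrt\ell\int_{|t|>1/\lambda}\|K(\cdot,t)\|_2\,\frac{dt}{t^2}
    \leq40\sqrt{2\ell\lambda}\left(\iint\frac{|K(u,t)|^2}{t^2}\,du\,dt\right)^{1/2}.
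\]
The double integral equals $2\pi\|H\|_2^2$ by \eqref{eq:hoeffding} and Plancherel's theorem, so the right-hand side is $80\sqrt\pi\,m$. The region $\{|s|>1/\ell,\ |t|\leq1/\lambda\}$ is symmetric.

On $\{|s|>1/\ell,\ |t|>1/\lambda\}$ the product of the weights is at least $|D(s,t)|$ by \eqref{ineq:pointwise}. By the Cauchy--Schwarz inequality and \eqref{eq:plancherel}, the contribution is at most
\[
    \iint_{|s|>1/\ell,\,|t|>1/\lambda}|D(s,t)|\,\frac{ds\,dt}{s^2t^2}\leq\sqrt{4\ell\lambda}\cdot2\pi\|H\|_2=4\pi m.
\]
The total is at most $(1600+160\sqrt\pi+4\pi)m\leq2000m$, and $2m=\sqrt{\ell\lambda}\,\dCov(X,Y)$.
\end{proof}

\begin{lemma}
\label{lem:real-summands}
If $N=M=1$ then
\[
    \dCov^2(S,T)\leq2600\sum_{j=1}^n\sqrt{\ell(X_j)\ell(Y_j)}\,\dCov(X_j,Y_j).
\]
\end{lemma}

\begin{proof}
By \eqref{ineq:subadditivity}, deleting a pair with a constant component cannot decrease the left-hand side, so we assume that there are no such pairs. Let $D$ and $D_j$ be the functions associated with $(S,T)$ and $(X_j,Y_j)$. Fix $(s,t)$ and write
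\[
    \alpha_j=\alpha_{X_j}(s),\qquad\beta_j=\alpha_{Y_j}(t),\qquad\alpha=\sum_j\alpha_j,\qquad\beta=\sum_j\beta_j.
\]

We first show that
\begin{equation}
\label{ineq:damping}
    |D(s,t)|\leq\frac{5}{1+\alpha+\beta}\sum_j|D_j(s,t)|.
\end{equation}
With $P_j=f_{X_j,Y_j}(s,t)$ and $Q_j=f_{X_j}(s)f_{Y_j}(t)$ we have
\[
    D(s,t)=\prod_jP_j-\prod_jQ_j=\sum_jD_j(s,t)\int_0^1\prod_{k\neq j}\bigl((1-\theta)P_k+\theta Q_k\bigr)\,d\theta.
\]
Now $|P_k|\leq1$ and $|Q_k|=\sqrt{(1-\alpha_k)(1-\beta_k)}\leq1-(\alpha_k+\beta_k)/2$. The product over $k\neq j$ thus has modulus at most $e^{-\theta\Lambda_j}$, where $\Lambda_j=\frac12\sum_{k\neq j}(\alpha_k+\beta_k)$, and its integral has modulus at most $1/\max\{1,\Lambda_j\}$. Since $1+\alpha+\beta\leq3+2\Lambda_j\leq5\max\{1,\Lambda_j\}$, we obtain \eqref{ineq:damping}.

Next we choose parameters $\rho_j>0$, independent of $s$, such that
\begin{equation}
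\label{ineq:weight-sum}
    \sum_j\omega_{X_j,\rho_j}(s)^2\leq(1+2\alpha)^2.
\end{equation}
For this purpose only, label the summands so that $\ell(X_1)\leq\dots\leq\ell(X_n)$. Put $\sigma_j=\sigma_{X_j}$, $\rho_0=0$, and $\rho_j=(\sigma_1^2+\dots+\sigma_j^2)^{1/2}$. The indices with $|s|\leq1/\ell(X_j)$ form a possibly empty initial segment $\{1,\dots,k\}$. Set $z=\rho_k|s|$. Because $\sigma_j^2/\rho_j\leq2(\rho_j-\rho_{j-1})$,
\[
    \sum_{j\leq k}\omega_{X_j,\rho_j}(s)^2
    =|s|\sum_{j\leq k}\frac{\sigma_j^2}{\rho_j}+|s|^3\sum_{j\leq k}\sigma_j^2\rho_j
    \leq2z+z^3\leq(1+z^2)^2.
\]
Lemma~\ref{lem:marginal}(i) gives $z^2\leq2\sum_{j\leq k}\alpha_j$, and the remaining indices contribute $\sum_{j>k}\alpha_j$. This proves \eqref{ineq:weight-sum}. Ordering the summands by $\ell(Y_j)$ instead gives parameters $\tau_j>0$ with $\sum_j\omega_{Y_j,\tau_j}(t)^2\leq(1+2\beta)^2$. Consequently
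\[
    \sum_j\omega_{X_j,\rho_j}(s)\,\omega_{Y_j,\tau_j}(t)\leq(1+2\alpha)(1+2\beta)\leq(1+\alpha+\beta)^2.
\]

Applying the Cauchy--Schwarz inequality with these weights to \eqref{ineq:damping}, we find that for almost every $(s,t)$
\[
    |D(s,t)|^2\leq25\sum_j\frac{|D_j(s,t)|^2}{\omega_{X_j,\rho_j}(s)\,\omega_{Y_j,\tau_j}(t)}.
\]
The result follows from \eqref{eq:plancherel} and Lemma~\ref{lem:weighted}, as $25000/\pi^2<2600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:real-summands} to the pairs $(\langle g,X_j\rangle,\langle h,Y_j\rangle)$ and average over $g$ and $h$. By \eqref{eq:projection}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:projected-length},
\begin{align}
    \dCov^2(S,T)&\leq2600\sum_j\sqrt{\E_g\ell(\langle g,X_j\rangle)\,\E_h\ell(\langle h,Y_j\rangle)}\,\dCov(X_j,Y_j)\notag\\
    &\leq13000\sum_j\sqrt{\ell(X_j)\ell(Y_j)}\,\dCov(X_j,Y_j).\label{ineq:moment-form}
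\end{align}
Since $\ell(X_j)\leq\cA_j$ and $\ell(Y_j)\leq\cB_j$, the general inequality follows. For summands supported on lines, Lemma~\ref{lem:lines} gives the constant $1/2$. Equality holds there for the single pair $(\xi e_1,\xi e_1)$ when $\xi$ is Bernoulli with parameter $1/2$.
\end{proof}

We now show that, for summands of diameter at most one, Theorem~\ref{thm:main} and subadditivity together leave room for improvement only in the constant.

\begin{corollary}
\label{cor:unit-diameters}
Let $\delta_1,\dots,\delta_n\in[0,1/2]$ and $L=\sum_j\delta_j$. For any $N$ and $M$,
\[
    \frac{1}{50}\frac{L}{\sqrt{1+L}}\leq\sup\dCov(S,T)\leq115\frac{L}{\sqrt{1+L}},
\]
where the supremum is over independent pairs in $\R^N\times\R^M$ with $\cA_j,\cB_j\leq1$ and $\dCov(X_j,Y_j)=\delta_j$.
\end{corollary}

\begin{proof}
By \eqref{ineq:subadditivity} and Theorem~\ref{thm:main},
\[
    \dCov^2(S,T)\leq\min\{L^2,CL\}\leq(C+1)\frac{L^2}{1+L},
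\]
which gives the upper bound. For the lower bound it suffices to treat $N=M=1$ and $L>0$. Let $X_j=Y_j$ be Bernoulli with parameter $p_j$, where $2p_j(1-p_j)=\delta_j$. Then $S-S'$ is a sum of independent symmetric variables in $\{-1,0,1\}$ of total variance $L$. Expanding its sixth power gives $\E(S-S')^6\leq L+15L^2+15L^3$, whence $\ell(S)\leq2\sqrt{1+L}$. The function $H$ associated with $(S,S)$ integrates to $\sigma_S^2=L/2$ by Hoeffding's identity. Thus \eqref{ineq:H-interpolation} yields $\sigma_S^2\leq25\ell(S)\|H\|_2$, and
\[
    \dCov(S,S)=2\|H\|_2\geq\frac{L}{25\ell(S)}\geq\frac{L}{50\sqrt{1+L}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:normalized}}
\label{sec:proof-normalized}

To pass from distance covariance to $J$ we need two standard estimates for the diameter of a Minkowski sum. For $U$ uniform on the unit sphere of $\R^N$ let
\[
    \gamma_N=\frac{1}{\E|U_1|}=\frac{\sqrt\pi\,\Gamma((N+1)/2)}{\Gamma(N/2)}.
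\]
Then $\gamma_1=1$ and $\gamma_N=\E|g|\leq\sqrt{\pi N/2}$.

\begin{lemma}
\label{lem:diameters}
We have $\sum_j\cA_j^2\leq\cA^2$ and $\sum_j\cA_j\leq\gamma_N\cA$. Likewise $\sum_j\cB_j^2\leq\cB^2$ and $\sum_j\cB_j\leq\gamma_M\cB$.
\end{lemma}

\begin{proof}
Let $a_j$ be a difference of two points of $\supp X_j$ with $|a_j|=\cA_j$. By independence, $\supp S$ is the Minkowski sum of the compact sets $\supp X_j$. Hence
\begin{equation}
\label{ineq:signs}
    \cA\geq\max_{\pm}\Bigl|\sum_j\pm a_j\Bigr|=\max_{|u|=1}\sum_j|\langle u,a_j\rangle|.
\end{equation}
The average of $|\sum_j\pm a_j|^2$ over all signs is $\sum_j\cA_j^2$, and the average of $\sum_j|\langle u,a_j\rangle|$ over the sphere is $\sum_j\cA_j/\gamma_N$. The argument for $T$ is the same.
\end{proof}

This already gives the square-root law for $J$.

\begin{corollary}
\label{cor:square-root}
With $C$ as in Theorem~\ref{thm:main}, $J(S,T)^2\leq2C\max_jJ_j$. If each $X_j$ and each $Y_j$ is supported on some line then
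\[
    J(S,T)\leq\max_j\sqrt{J_j}.
\]
\end{corollary}

\begin{proof}
We may assume that $\cA\cB>0$. Since $2\dCov(X_j,Y_j)=\sqrt{\cA_j\cB_j}\,J_j$, Theorem~\ref{thm:main} gives
\[
    J(S,T)^2\leq2C\sum_j\frac{\cA_j\cB_j}{\cA\cB}J_j,
\]
with $2C=1$ in the second case. By Lemma~\ref{lem:diameters}, $\sum_j\cA_j\cB_j\leq\cA\cB$.
\end{proof}

The second case includes the concatenation of independent real pairs, obtained by placing the $j$th pair on the $j$th coordinate axes. To find the dependence on $n$, $N$, and $M$, we apply subadditivity to the summands of large diameter and Theorem~\ref{thm:main} to the rest.

\begin{lemma}
\label{lem:upper}
If $0<\varepsilon\leq1$ and $J_j\leq\varepsilon$ for all $j$, then $J(S,T)\leq200\,\varepsilon\,(N_*M_*)^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $\cA\cB>0$ and then, by scale invariance, that $\cA=\cB=1$. Let $I_X=\{j:\cA_j>\varepsilon\sqrt{N_*}\}$. We claim that
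\begin{equation}
\label{ineq:large-small}
    \#I_X\leq\frac{\sqrt2}{\varepsilon},\qquad\sum_{j\notin I_X}\cA_j^2\leq\sqrt2\,\varepsilon N_*.
\end{equation}
If $N_*=\min\{n,N\}$, both statements follow from $\sum_j\cA_j\leq\min\{\sqrt n,\gamma_N\}\leq\sqrt{2N_*}$. If $N_*=1/\varepsilon$, both follow from $\sum_j\cA_j^2\leq1$. Define $I_Y$ in the same way using $\cB_j$ and $M_*$, and let $I=I_X\cup I_Y$. Then $\#I\leq3/\varepsilon$, and the same two cases show that
\[
    \sum_{j\in I}\cA_j\leq\sqrt{3N_*},\qquad\sum_{j\in I}\cB_j\leq\sqrt{3M_*}.
\]

Let $(S_1,T_1)$ be the sum of the pairs indexed by $I$ and $(S_2,T_2)$ the sum of the others. By \eqref{ineq:subadditivity},
\[
    2\dCov(S_1,T_1)\leq\varepsilon\sum_{j\in I}\sqrt{\cA_j\cB_j}\leq\sqrt3\,\varepsilon\,(N_*M_*)^{1/4}.
\]
By Theorem~\ref{thm:main}, \eqref{ineq:large-small}, and its analogue for $I_Y$,
\[
    4\dCov^2(S_2,T_2)\leq2C\varepsilon\sum_{j\notin I}\cA_j\cB_j\leq2\sqrt2\,C\varepsilon^2\sqrt{N_*M_*}.
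\]
The two partial sums are independent, so $J(S,T)\leq2\dCov(S_1,T_1)+2\dCov(S_2,T_2)$. Finally, $\sqrt3+(2\sqrt2\,C)^{1/2}<200$ for $C=13000$.
\end{proof}

For the lower bound we use the Hilbert space form of \eqref{eq:definition}, as in Lyons \cite{Lyons2013}. Let $\varphi(x)$ be the function $s\mapsto e^{i\langle s,x\rangle}-1$, regarded as an element of $L^2(\R^N,c_N^{-1}|s|^{-N-1}ds)$, and define $\psi(y)$ similarly for $y\in\R^M$. By \cite[Lemma~1]{Szekely2007} we have $\|\varphi(x)-\varphi(\tilde x)\|^2=2|x-\tilde x|$. Inner products of these functions are real by symmetry and $\varphi(0)=0$, so
\begin{equation}
\label{eq:inner-product}
    \langle\varphi(x),\varphi(\tilde x)\rangle=|x|+|\tilde x|-|x-\tilde x|.
\end{equation}
In this notation \eqref{eq:definition} reads
\begin{equation}
\label{eq:embedding}
    \dCov(X,Y)=\bigl\|\E[\varphi(X)\otimes\psi(Y)]-\E\varphi(X)\otimes\E\psi(Y)\bigr\|.
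\end{equation}

In the construction below, the distance covariances of rare jumps add up to within a constant factor, while the diameters add only in squares across different coordinates.

\begin{lemma}
\label{lem:lower}
For all $n,N,M$ and $0<\varepsilon\leq1$ there are $n$ independent pairs in $\R^N\times\R^M$, each taking at most two values, with $J_j\leq\varepsilon$ for all $j$ and
\[
    J(S,T)\geq\frac1{32}\,\varepsilon\,(N_*M_*)^{1/4}.
\]
\end{lemma}

\begin{proof}
Set $k=\min\{n,\lfloor1/\varepsilon\rfloor\}$, $N_0=\min\{k,N\}$, and $M_0=\min\{k,M\}$. Then $N_0\geq N_*/2$ and $M_0\geq M_*/2$. Let $a_1,\dots,a_k$ run cyclically through $e_1,\dots,e_{N_0}$ and let $b_1,\dots,b_k$ run cyclically through $e_1,\dots,e_{M_0}$. For independent Bernoulli variables $\xi_1,\dots,\xi_k$ with parameter $p=\varepsilon/8$ define
\[
    (X_j,Y_j)=
    \begin{cases}
        (\xi_ja_j,\xi_jb_j) & j\leq k\\
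        (0,0) & j>k.
    \end{cases}
\]
Then $J_j\leq4p(1-p)\leq\varepsilon$. Each basis vector occurs at most $\lceil k/N_0\rceil\leq2k/N_0$ times among the $a_j$, and $\cA^2$ is the sum of the squares of these multiplicities. Hence $\cA^2\leq2k^2/N_0$, and similarly $\cB^2\leq2k^2/M_0$, so that
\begin{equation}
\label{ineq:example-diameters}
    \sqrt{\cA\cB}\leq2k\,(N_*M_*)^{-1/4}.
\end{equation}

Let $R=\sum_j\xi_j$ and $\mu=\E R=kp\leq1/8$. Both $S$ and $T$ vanish when $R=0$, and both are nonzero vectors with nonnegative integer coordinates when $R\geq1$. For any two such nonzero vectors, \eqref{eq:inner-product} gives
\[
    \langle\varphi(x),\varphi(\tilde x)\rangle\geq|x|+|\tilde x|-\sqrt{|x|^2+|\tilde x|^2}\geq2-\sqrt2,
\]
because the middle expression increases with $|x|$ and $|\tilde x|$. The same holds for $\psi$. Therefore
\begin{align*}
    \|\E[\varphi(S)\otimes\psi(T)]\|^2&=\E\bigl[\langle\varphi(S),\varphi(S')\rangle\langle\psi(T),\psi(T')\rangle\bigr]\\
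    &\geq(2-\sqrt2)^2\Pr(R\geq1)^2.
\end{align*}
Also $\|\E\varphi(S)\|\leq\E\sqrt{2R}\leq\sqrt2\,\mu$, and likewise for $T$. Since $\Pr(R\geq1)\geq\mu-\mu^2/2\geq15\mu/16$, it follows from \eqref{eq:embedding} that
\[
    \dCov(S,T)\geq\frac{15}{16}(2-\sqrt2)\mu-2\mu^2\geq\frac\mu4=\frac{k\varepsilon}{32}.
\]
Combining this with \eqref{ineq:example-diameters} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
Lemma~\ref{lem:upper} gives the upper bound and Lemma~\ref{lem:lower} the lower bound.
\end{proof}

When $n,N,M\geq1/\varepsilon$, the example in Lemma~\ref{lem:lower} is a concatenation of real pairs with $J(S,T)\geq\sqrt\varepsilon/32$. The square root in Corollary~\ref{cor:square-root} is therefore needed even for concatenations.

\section{Bounds with optimal constants}
\label{sec:sharp-constants}

Among bounds that are homogeneous of degree one in $(J_1,\dots,J_n)$, the following two can be shown to be exactly optimal. The first strengthens \eqref{ineq:J-subadditivity} for all $n$, $N$, and $M$.

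\begin{proposition}\leavevmode
\label{prop:sharp-constants}
\begin{enumerate}[label=(\roman*)]
    \item $J(S,T)\leq(J_1^2+\dots+J_n^2)^{1/2}$.
    \item $J(S,T)\leq\sqrt{\gamma_N\gamma_M}\,\max_jJ_j$.
    \item Let $N,M\geq n$. If a norm on $\R^n$ satisfies $J(S,T)\leq\|(J_1,\dots,J_n)\|$ for all independent bounded pairs, then $\|c\|\geq|c|$ for all $c\in[0,\infty)^n$.
    \item For every $N$ and $M$, the constant in (ii) is the smallest that is valid for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) and (ii) assume that $\cA\cB>0$. As in the proof of \cite[Proposition~3.1(vi)]{Camkiran2023}, inequality \eqref{ineq:subadditivity} gives
\[
    J(S,T)\leq\sum_j\kappa_jJ_j,\qquad\kappa_j=\sqrt{\frac{\cA_j\cB_j}{\cA\cB}}.
\]
By Lemma~\ref{lem:diameters} and the Cauchy--Schwarz inequality, $\sum_j\kappa_j^2\leq1$ and $\sum_j\kappa_j\leq\sqrt{\gamma_N\gamma_M}$. These imply (i) and (ii) respectively.

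Parts (iii) and (iv) use a common construction. Fix nonzero vectors $a_j\in\R^N$ and $b_j\in\R^M$ and numbers $w_j>0$. For small $\delta,p>0$ take independent pairs
\[
    (X_j,Y_j)=
    \begin{cases}
        (\delta e_1,\delta e_1) & \text{with probability } w_jp\\
        (a_j,b_j) & \text{with probability } p^2\\
        (0,0) & \text{otherwise}.
    \end{cases}
\]
The supports are finite and do not depend on $p$. As $p\to0$, the sum $(S,T)$ equals $(\delta e_1,\delta e_1)$ with probability $p\sum_jw_j+O(p^2)$ and takes any other nonzero value with probability $O(p^2)$. Since $\|\varphi(\delta e_1)\otimes\psi(\delta e_1)\|=2\delta$, formula \eqref{eq:embedding} gives
\[
    \dCov(X_j,Y_j)=2\delta pw_j+O(p^2),\qquad\dCov(S,T)=2\delta p\sum_jw_j+O(p^2).
\]
As $\delta\to0$ we have $\cA_j\to|a_j|$ and $\cA\to Z(a):=\max_\pm|\sum_j\pm a_j|$, and similarly for $\cB_j$ and $\cB$. Letting first $p\to0$ and then $\delta\to0$, we obtain
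\begin{equation}
\label{eq:limits}
    \frac{J_j}{4\delta p}\to\frac{w_j}{\sqrt{|a_j||b_j|}},\qquad
    \frac{J(S,T)}{4\delta p}\to\frac{\sum_jw_j}{\sqrt{Z(a)Z(b)}}.
\end{equation}

\medskip
\noindent\textbf{(iii).} By continuity we may assume that every $c_j$ is positive. Take $a_j=c_je_j$, $b_j=c_je_j$, and $w_j=c_j^2$. Then $Z(a)=Z(b)=|c|$, and the limits in \eqref{eq:limits} are $c_j$ and $|c|$. Hence $|c|\leq\|c\|$.

\medskip
\noindent\textbf{(iv).} Take $w_j=1$, and let $(a_j)$ and $(b_j)$ be sequences of unit vectors whose empirical distributions converge to the uniform distributions on the two spheres. The functions $u\mapsto n^{-1}\sum_{j\leq n}|\langle u,a_j\rangle|$ are $1$-Lipschitz and converge pointwise to $1/\gamma_N$ on the unit sphere, so they converge uniformly there. By the equality in \eqref{ineq:signs}, $Z(a)/n\to1/\gamma_N$, and similarly $Z(b)/n\to1/\gamma_M$. The first limit in \eqref{eq:limits} is $1$, while the second tends to $\sqrt{\gamma_N\gamma_M}$ as $n\to\infty$.
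\end{proof}

Since $\gamma_N>1$ for $N\geq2$, the inequality $J(S,T)\leq\max_jJ_j$, familiar from maximal correlation, holds for all independent bounded pairs exactly when $N=M=1$.

The choice of normalization matters for these results. For the distance correlation $\dCor(X,Y)=\dCov(X,Y)/\sqrt{\dCov(X,X)\dCov(Y,Y)}$, a sum of almost independent pairs can be almost perfectly dependent, even on the line.

\begin{example}
Let $U,V,\xi$ be independent Bernoulli variables with parameters $1/2,1/2,p$ and set
\[
    X=U+p^{-3/4}\xi,\qquad Y=V+p^{-3/4}\xi.
\]
By \eqref{eq:embedding} and $\|\varphi(x)-\varphi(\tilde x)\|^2=2|x-\tilde x|$, distance covariance is continuous under $L^1$-convergence. By Skorokhod's representation it is therefore continuous along uniformly integrable sequences that converge in distribution. As $p\to0$ we have $(X,Y)\to(U,V)$ in $L^1$, so $\dCor(X,Y)\to0$. The common term has variance $p^{-1/2}(1-p)$, however, so the Pearson correlation $r_p$ of $X$ and $Y$ tends to $1$.

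Let $(S,T)$ be the sum of $n$ independent copies of $(X,Y)$. By the central limit theorem, $\dCor(S,T)$ converges as $n\to\infty$ to the distance correlation of a standard bivariate normal pair with correlation $r_p$, and this tends to $1$ as $p\to0$. For every $\varepsilon>0$ we can thus choose $p$ and then $n$ so that
\[
    \dCor(X,Y)<\varepsilon,\qquad\dCor(S,T)>1-\varepsilon.
\]
\end{example}

\section{Concluding remarks}
\label{sec:concluding-remarks}

For independent summands of diameter at most one, the largest possible distance covariance of the sum grows linearly in the total distance covariance of the summands until that total is of order one, and as its square root thereafter. The corresponding inequality for arbitrary diameters determines, up to absolute constants, how much $J$ can increase under summation for every number of summands and every pair of dimensions. By \eqref{ineq:moment-form}, the general inequality of Theorem~\ref{thm:main} also holds with the moment ratios $\ell(X_j)$ and $\ell(Y_j)$, which can be far smaller than the diameters.

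We have not tried to optimize the constant $13000$ or the constants in Theorem~\ref{thm:normalized} and Corollary~\ref{cor:unit-diameters}. In particular, we do not know whether Theorem~\ref{thm:main} holds with $C=1/2$ for arbitrary bounded supports. If it does, then it contains \eqref{ineq:one-pair} with its sharp constant in every dimension, and the inequality $J(S,T)\leq\max_j\sqrt{J_j}$ holds for all independent bounded pairs.

\begin{thebibliography}{ERV20}

\bibitem[\c{C}am23]{Camkiran2023}
J.~\c{C}amk{\i}ran, \emph{The maximum distance covariance of bounded random vectors}, arXiv:2306.17067.

\bibitem[ERV20]{Edelmann2020}
D.~Edelmann, D.~Richards, and D.~Vogel, \emph{The distance standard deviation}, Ann. Statist. \textbf{48} (2020), no.~6, 3395--3416.

\bibitem[HH17]{Huang2017}
C.~Huang and X.~Huo, \emph{A statistically and numerically efficient independence test based on random projections and distance covariance}, arXiv:1701.06054.

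\bibitem[Hoe40]{Hoeffding1940}
W.~Hoeffding, \emph{Ma{\ss}stabinvariante Korrelationstheorie}, Schr. Math. Inst. u. Inst. Angew. Math. Univ. Berlin \textbf{5} (1940), 181--233.

\bibitem[Lyo13]{Lyons2013}
R.~Lyons, \emph{Distance covariance in metric spaces}, Ann. Probab. \textbf{41} (2013), no.~5, 3284--3305.

\bibitem[SR09]{Szekely2009}
G.~J. Sz\'ekely and M.~L. Rizzo, \emph{Brownian distance covariance}, Ann. Appl. Stat. \textbf{3} (2009), no.~4, 1236--1265.

\bibitem[SRB07]{Szekely2007}
G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov, \emph{Measuring and testing dependence by correlation of distances}, Ann. Statist. \textbf{35} (2007), no.~6, 2769--2794.

\bibitem[Wit75]{Witsenhausen1975}
H.~S. Witsenhausen, \emph{On sequences of pairs of dependent random variables}, SIAM J. Appl. Math. \textbf{28} (1975), no.~1, 100--113.

\end{thebibliography}

\end{document}
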